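# Convergence of the Automata Algorithm for Symmetric Relaxation Labeling under Every Nonincreasing Step Size Sequence

Claude

*Autonomous unpublished manuscript*

*Abstract*—The reward-inaction automata algorithm for relaxation labeling is studied with positive symmetric compatibility functions and a deterministic nonincreasing step size $a_k$. It is proved that the label probabilities converge almost surely, however slowly the step decreases and whatever ties the problem has. From positive initial probabilities, the limit is almost surely a consistent unambiguous labeling for every such problem if and only if $\sum a_k^2=\infty$ and $\liminf\,(a_0+\dots+a_{k-1})/\log k\le1$. Some staircase schedules meet both conditions, and no constant or power-law schedule does. Convergence and sufficiency extend to potentials of any order when the response is common and binary, or when updating is asynchronous.

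*Index Terms*—Relaxation labeling, learning automata, potential games, stochastic approximation, Łojasiewicz inequality.

## I. INTRODUCTION

Relaxation labeling seeks an assignment of labels to objects that is consistent with given local compatibilities [3]. In the algorithm of Thathachar and Sastry [2], each object holds a learning automaton that samples a label and reinforces it according to its agreement with the labels sampled elsewhere. The same linear reward-inaction rule is a standard model of decentralized learning in games [4], [5].

For symmetric compatibilities, Sastry and Thathachar [1] analyzed the ordinary differential equation (ODE) that approximates the algorithm. They concluded that a small constant step always leads to a consistent labeling, and argued informally that this labeling should be unambiguous. The ODE approximation, however, is valid only on bounded time intervals. Even a single automaton with constant step settles on the wrong action with positive probability [6]. The question raised in [1] is therefore whether the stochastic algorithm itself converges, and for which steps its limit is a consistent unambiguous labeling.

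We answer this question for all nonincreasing steps. Put $\Gamma_k=a_0+\dots+a_{k-1}$. The algorithm always converges almost surely (Theorem 3.1). From positive initial probabilities, its limit is a consistent unambiguous labeling for every symmetric problem exactly when

$$\sum_k a_k^2=\infty\qquad\text{and}\qquad\liminf_{k\to\infty}\frac{\Gamma_k}{\log k}\le1 \tag{1}$$

(Theorem 3.3). The first condition is the opposite of the usual Robbins–Monro requirement. For problems without ties it can be weakened to $\Gamma_k\to\infty$.

For one automaton with two actions, the relevant step size conditions are due to Lamberton, Pagès and Tarrès [6], [7]. There the probability is a submartingale, so its convergence is immediate. For a network, convergence is the main difficulty, since ties produce continua of equilibria along which the process might wander forever. Hopkins and Posch [8] study boundary limits in games for steps of order $1/k$. General theorems that allow continua of equilibria [9]–[11] use the Łojasiewicz inequality [12] and need rapidly decreasing steps. For $a_k=k^{-\gamma}$ and bounded noise, [9] needs $\gamma>3/4$ and [10] needs $\gamma>2/3$. These ranges exclude every schedule that satisfies (1).

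Our proof needs no summability condition. We first add to the potential a correction of the order of the step, which turns it into an exact submartingale. We then estimate the time this submartingale spends near each level, on scales both above and below the step. Together with the Łojasiewicz inequality, these estimates bound the expected total drift uniformly over all small nonincreasing schedules.

## II. RELAXATION LABELING

There are $N\ge2$ objects and $M\ge2$ labels. A labeling is a vector $x=(x_1,\dots,x_N)$ of labels. We write $\alpha=(i,q)$ for an object-label pair and put $n=NM$. A *label assignment* is a vector $P=(p_\alpha)\in\mathbb R^n$ whose blocks $p_1,\dots,p_N$ are probability vectors. The set of label assignments is $K$. Its corners are the *unambiguous* assignments, which we identify with labelings.

Vectors are columns, and a block is regarded as a vector of $\mathbb R^n$ that vanishes elsewhere. Let $e_\alpha$ be the unit vectors, and put $\bar e_{iq}=e_{iq}-p_i$. Given $P$, let $X$ be a random labeling with independent coordinates $X_i\sim p_i$. A vector $\zeta$ is *centered* if $\sum_qp_{iq}\zeta_{iq}=0$ for each $i$. The letters $C$, $c$ and the symbol $O(\cdot)$ denote positive constants and bounds that do not depend on $P$ or on the steps.

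### Symmetric Compatibility Functions

The compatibilities satisfy $r_{ij}(q,s)=r_{ji}(s,q)$ and $r_{ii}=0$. We take $r_{ij}(q,s)\in(0,1]$ for $i\ne j$. This can be arranged by an increasing affine change, which does not affect consistency. The *potential* is

$$F(x)=\frac1{2N}\sum_{i,j}r_{ij}(x_i,x_j).$$

We also consider arbitrary functions $F$ of the labeling, which correspond to compatibilities of higher order. In every case we put $F(P)=EF(X)$ and

$$h_{iq}=E[F(X)\mid X_i=q]-F(P),\qquad f_\alpha=p_\alpha h_\alpha,\qquad V=\sum_\alpha p_\alpha h_\alpha^2 .$$

The vector $h$ is centered, and $|f|_1\le\sqrt{NV}$. The ODE of [1] is $\dot P=f(P)$, up to a change of time scale.

*Definition 2.1:* $P$ is *consistent* if $h_\alpha(P)\le0$ for all $\alpha$. The problem has *no ties* if $F(x)\ne F(x')$ whenever $x$ and $x'$ differ at exactly one object.

This is the consistency of [3], and it says that $P$ is a Nash equilibrium.

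*Definition 2.2:* $F$ is *pairwise* if $F(P)=\frac12P^T\Omega P$ for a symmetric matrix $\Omega$ with zero diagonal blocks. In this case $h_\alpha=\bar e_\alpha^T\Omega P$, and we put

$$H_{\alpha\gamma}=\bar e_\alpha^T\Omega\bar e_\gamma,\qquad D=\operatorname{diag}(P),\qquad A=D^{1/2}HD^{1/2},\qquad Q=\operatorname{tr}A^2=\sum_{\alpha,\gamma}p_\alpha p_\gamma H_{\alpha\gamma}^2 .$$

The potential of a symmetric labeling problem is pairwise. The rows and columns of $H$ are centered.

*Lemma 2.1:* For any $F$, there are a finite set $\mathcal C\subset\mathbb R$ and $\theta\in(1/2,1]$ such that $\operatorname{dist}(F(P),\mathcal C)\le CV(P)^\theta$ on $K$.

*Proof:* Substituting $p_\alpha=s_\alpha^2$ makes $F$ an analytic function on a product of spheres. Its gradient is $(2s_\alpha h_\alpha)$, which has squared norm $4V$. By the Łojasiewicz inequality [12], each point $s^*$ has a neighborhood on which $|F(s)-F(s^*)|^{\theta'}\le C|\operatorname{grad}F(s)|$ for some $\theta'\in[1/2,1)$. Take a finite subcover, and let $\mathcal C$ consist of the values of $F$ at its centers. ∎

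The next lemma will show that the noise of different automata cannot cancel, even near the boundary of $K$.

*Lemma 2.2:* Let $\mu_1,\dots,\mu_N$ be functions of the labeling with values in $[b,1]$, where $b>0$. There is $c_1\in(0,1]$ such that, for every $P\in K$, centered $\zeta$, pair $\alpha$ and even convex function $\Phi\ge0$,

$$E\,\Phi\Big(\sum_i\mu_i(X)\zeta_{iX_i}\Big)\ge c_1p_\alpha\Phi(c_1\zeta_\alpha).$$

*Proof:* Let $Y(x)=\sum_i\mu_i(x)\zeta_{ix_i}$ and $m=\sum p_\alpha|\zeta_\alpha|$. For $\alpha=(i,q)$, give object $i$ the label $q$ and every other object its most probable label. This shows that

$$|Y(X)|\ge b|\zeta_\alpha|-Mm\quad\text{with probability at least }M^{1-N}p_\alpha. \tag{2}$$

We claim that $E|Y(X)|\ge cm$. Otherwise there is a sequence of pairs $(P,\zeta)$ with $m=1$ and $E|Y(X)|\to0$, along which $P\to P^*$ and every $p_\alpha\zeta_\alpha$ converges. By (2), $p_\alpha\zeta_\alpha\to0$ when $p^*_\alpha=0$. Hence, on the support of $P^*$, $\zeta$ converges to a nonzero vector $\zeta^*$ that is centered for $P^*$. Choose each $x_i$ in the support of $p_i^*$ to maximize $\zeta^*_{ix_i}$. Both the probability of $x$ and $Y(x)$ then have positive limits, a contradiction.

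If $b|\zeta_\alpha|\ge2Mm$, the lemma follows from (2). Otherwise Jensen's inequality gives $E\Phi(Y)\ge\Phi(cm)\ge\Phi(cb\zeta_\alpha/2M)$. ∎

*Lemma 2.3:* Let $F$ be pairwise.

a) $E|H_{iX_i,jX_j}|\le CQ$ for all $i,j$.

b) The largest eigenvalue $\lambda$ of $A$ satisfies $\lambda\ge0$ and $Q\le n^3\lambda^2$.

*Proof:* a) Let $i\neq j$, let $X'$ be an independent copy of $X$, and put

$$Z=\Omega_{iX_i,jX_j}-\Omega_{iX_i',jX_j}-\Omega_{iX_i,jX_j'}+\Omega_{iX_i',jX_j'}.$$

Then $H_{iX_i,jX_j}=E[Z\mid X]$. Replacing $\Omega$ by $H$ leaves $Z$ unchanged and makes its four terms orthogonal, so $EZ^2\le4Q$. The values of $Z$ lie in a fixed finite set, so $|Z|\le CZ^2$.

b) Since $\operatorname{tr}A=0$, all eigenvalues lie in $[-n\lambda,\lambda]$. ∎

The use of the vanishing trace to detect instability comes from [13].

## III. AUTOMATA ALGORITHM FOR RELAXATION LABELING

We state the algorithm of [2] with a variable step. Throughout, $(a_k)$ is a deterministic nonincreasing sequence in $(0,1)$.

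### The Algorithm

1) **Initialization:** Take $P(0)\in K$ and $k=0$.

2) **Selection:** Draw a labeling $X$ from $P(k)$.

3) **Responses:** Compute $\beta_i=\frac1N\sum_jr_{ij}(X_i,X_j)$ for each object $i$.

4) **Updating:** Set $P(k+1)=P(k)+a_k\xi$, where $\xi=\sum_i\beta_i\bar e_{iX_i}$.

5) **Iteration:** Increase $k$ by one and return to step 2.

*Remark 3.1:* The analysis allows more general responses in step 3. We assume that $\beta_i\in[0,1]$ and that its conditional mean, given the past and $X=x$, is a fixed function $\mu_i(x)\ge b>0$. We also assume that $\mu_i(x)-F(x)$ does not depend on $x_i$. Thus the automata play an exact potential game with noisy payoffs. Finally, we assume that one of the following holds.

- **(A)** $F$ is pairwise. The responses may be dependent in any way.
- **(B)** $F$ is arbitrary, and all automata receive the same response in $\{0,1\}$, with mean $F(X)$.
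- **(C)** $F$ is arbitrary, and at most one response is nonzero at each instant.

Case (A) contains the algorithm above and its version with noisy compatibilities. It also contains every two-player exact potential game with positive mean payoffs. Case (B) is the identical payoff model of [5]. Case (C) covers the updating of one randomly chosen object at a time.

### Analysis of the Algorithm

When a single iteration is considered, we write $a$ for the step, $E$ for expectation given the past, a prime for new values and $\Delta$ for increments. Otherwise $E_k$ denotes expectation given the past at time $k$, and $F_k=F(P(k))$, $V_k=V(P(k))$.

The assumptions give $E\xi=f$. For a nonempty set $S$ of objects, let $F_S$ be the mixed derivative of $F$ at $P$ in the directions $\bar e_{iX_i}$, $i\in S$. Since $F$ is affine in each block,

$$\Delta F=\sum_{S\ne\emptyset}a^{|S|}F_S\prod_{i\in S}\beta_i=aY+O(a^2),\qquad Y=\sum_i\beta_ih_{iX_i},\qquad EY=V. \tag{3}$$

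The $F_S$ are orthogonal, have mean zero, and sum to $F(X)-F(P)$. In case (A), $F_{\{i,j\}}=H_{iX_i,jX_j}$ and the higher terms vanish. Hence $\operatorname{Var}F(X)=V+Q/2$, and Lemma 2.3 gives

$$|E\Delta F-aV|\le C_1a^2Q,\qquad E(\Delta F)^2\le C(a^2V+a^4Q). \tag{4}$$

The term $C_1a^2Q$ arises because the responses couple the noise of different objects. Near a saddle it may outweigh $aV$. We compensate for it with a function that gives extra weight to unstable directions. For $T>0$ put

$$u_\alpha=T^{-1}\tanh(Th_\alpha),\qquad G=D^{1/2}e^{TA}D^{1/2},\qquad R=u^TGu .$$

*Lemma 3.1:* In case (A) there is $c_0>0$, independent of $T$, such that

$$V/C\le R\le CV,\qquad|\Delta R|\le Ca,\qquad E(\Delta R)^2\le C(a^2V+a^4Q),$$

$$E\Delta R\ge-2aV/T+c_0a^2Q-C\mathcal E,\qquad\text{where }\ \mathcal E=aV^{3/2}+a^2\sqrt{VQ}+a^2V+a^3Q .$$

Here $C$ may depend on $T$.

*Proof:* The bounds on $R$ hold because $A$ and $h$ are bounded. Expanding the exponential gives $G=D+DBD$, where $B=\sum_{m\ge1}T^mH(DH)^{m-1}/m!$ is smooth in $P$.

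Put $\nu_{iq}=p_{iq}+1\{X_i=q\}$, so that $|\xi_\alpha|\le\nu_\alpha$. For a random vector $v$ write $|v|_\nu^2=\sum\nu_\alpha v_\alpha^2$ and $\|v\|^2=E|v|_\nu^2$. Let $\eta=H\xi$, so that $\eta_\alpha=\sum_j\beta_jH_{\alpha,jX_j}$. Then $\|h\|^2=2V$ and $\|\eta\|^2\le CQ$. For $\alpha$ in block $i$, the formula $h_\alpha=\bar e_\alpha^T\Omega P$ gives

$$\Delta h_\alpha=a\eta_\alpha-a\beta_ih_{iX_i}-a^2\beta_i\eta_{iX_i}.$$

Also $\Delta u_\alpha=\Delta h_\alpha+O(a|h_\alpha|+a|\Delta h_\alpha|)$. Therefore $\Delta h$ and $\Delta u$ are $O(a)$, and

$$\|\Delta h\|+\|\Delta u\|\le Ca\sqrt{V+Q},\qquad\|\Delta u-a\eta\|\le C(a\sqrt V+a^2\sqrt Q). \tag{5}$$

We use the identity

$$\Delta R=2u^TG\Delta u+\Delta u^TG\Delta u+u'^T(\Delta G)u'. \tag{6}$$

The entries of $\Delta G-a\operatorname{diag}(\xi)$ are $O(a\nu_\alpha\nu_\gamma)$, so

$$|v^T(\Delta G)w|\le Ca|v|_\nu|w|_\nu. \tag{7}$$

Hence $|\Delta R|\le Ca(|h|_\nu+|\Delta h|_\nu)$. With (5), this gives the stated bounds on $|\Delta R|$ and $E(\Delta R)^2$. It remains to bound the mean of each term in (6).

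*First term.* We have $(Gu)_\alpha=O(p_\alpha(|h_\alpha|+\sqrt V))$, $Hf=O(\sqrt V)$ and $|f-Du|_1=O(V)$. The derivative of $T^{-1}\tanh(Ts)$ is $1+O(|s|)$. Taylor's formula therefore gives

$$E\Delta u_\alpha=a(HDu)_\alpha+O\big(a|h_\alpha|\sqrt V+aV+a^2\sqrt Q+E(\Delta h_\alpha)^2\big).$$

By the Cauchy–Schwarz inequality,

$$\sum_\alpha p_\alpha(|h_\alpha|+\sqrt V)\,E(\Delta h_\alpha)^2\le Ca\sqrt V\,\|\Delta h\|=O(\mathcal E).$$

So the first term has mean $2az^Te^{TA}Az+O(\mathcal E)$, where $z=D^{1/2}u$. Since $se^{Ts}\ge-1/(eT)$ for all real $s$ and $|z|^2\le V$, this is at least $-aV/T-C\mathcal E$.

*Second term.* The matrix $G$ is positive semidefinite, and $v^TGv\le C|v|_\nu^2$. By (5), the mean is at least $\frac12a^2E\eta^TG\eta-C\mathcal E$. Let $v$ be a unit eigenvector of $A$ for its largest eigenvalue $\lambda\geq0$, and put $\zeta=HD^{1/2}v$. Then $\zeta$ is centered, $\sum p_\alpha\zeta_\alpha^2=\lambda^2$, and

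$$\eta^TG\eta\ge(v^TD^{1/2}\eta)^2=\Big(\sum_i\beta_i\zeta_{iX_i}\Big)^2 .$$

Apply Jensen's inequality given $X$, and then Lemmas 2.2 and 2.3. We obtain $E\eta^TG\eta\ge c_1^3\lambda^2/n\ge c_1^3Q/n^4$. We take $c_0=c_1^3/(2n^4)$.

*Third term.* By (5) and (7), replacing $u'$ by $u$ changes the mean by $O(\mathcal E)$. The part $u^T(\Delta D)u$ has mean $a\sum p_\alpha h_\alpha u_\alpha^2$. This is at least $-aV/T$, because $|u_\alpha|\le\min(|h_\alpha|,1/T)$. The remaining part is

$$u^T\Delta(DBD)u=2a\sum_\alpha\xi_\alpha u_\alpha(BDu)_\alpha+(Du)^T(\Delta B)(Du)+O(a^2|u|_\nu^2).$$

Here $\sum|f_\alpha u_\alpha|\le V$, $|Du|_1=O(\sqrt V)$ and $E\Delta B=O(a\sqrt V+a^2)$. Its mean is therefore $O(\mathcal E)$. Adding the three bounds proves the lemma. ∎

*Lemma 3.2:* In each of the cases (A)–(C) there is $a_*>0$ with the following property. If $a_0\le a_*$, there are adapted processes $\tilde F_k$ and $d_k\ge a_kV_k/2$, and random variables $\Theta_k\le\tilde F_{k+1}-\tilde F_k$, such that

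$$|\tilde F_k-F_k|\le Ca_k,\quad|\Theta_k|\le Ca_k,\quad E_k\Theta_k\ge d_k,\quad E_k\Theta_k^2\le Ca_kd_k, \tag{8}$$

$$|E_k\Delta F|\le Cd_k,\qquad E_k(\Delta F)^2\le Ca_kd_k. \tag{9}$$

*Proof:* In cases (B) and (C) take $\tilde F=F$, $\Theta=\Delta F$ and $d=E\Delta F$. In case (C), $\Delta F=aY$, so $d=aV$ and $E(\Delta F)^2\le Ca^2V$. In case (B), every product in (3) equals the common response. Orthogonality gives

$$d=\sum_Sa^{|S|}EF_S^2\ge aV,\qquad E(\Delta F)^2\le\sum_Sa^{2|S|}EF_S^2\le ad .$$

The monotonicity of the expected payoff in this case goes back to [5].

In case (A) put $\kappa=(C_1+1)/c_0$ and $T=8\kappa$. For a large constant $\Lambda$ define

$$\tilde F_k=F_k-\kappa\Lambda a_k\exp\Big(-\frac{R(P(k))}{\Lambda a_k}\Big),\qquad d=\tfrac12(aV+a^2Q).$$

Let $\Theta_k$ be the increment of this expression when $P(k)$ is updated and $a_k$ is held fixed. Since $se^{-R/s}$ increases with $s$ and $a_{k+1}\le a_k$, we have $\Theta_k\le\tilde F_{k+1}-\tilde F_k$. Also $|\Theta|\le|\Delta F|+\kappa|\Delta R|$. So (4) and Lemma 3.1 give all the assertions except $E\Theta\ge d$.

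Put $\omega=e^{-R/(\Lambda a)}$, and take $\Lambda$ so large that $|\Delta R|\le\Lambda a$. Since $1-e^{-s}\ge s-s^2$ for $|s|\le1$,

$$\Theta\ge\Delta F+\kappa\omega\Big(\Delta R-\frac{(\Delta R)^2}{\Lambda a}\Big).$$

The bounds $V/C\le R\le CV$ give $1-\omega\le CV/(\Lambda a)$ and $\omega\sqrt V\le C\sqrt{\Lambda a}$. In particular $(1-\omega)a^2Q\le CaV/\Lambda$ and $\omega\mathcal E\le C\sqrt{\Lambda a}\,(aV+a^2Q)$. Now (4) and Lemma 3.1 yield

$$E\Theta\ge\tfrac34aV+a^2Q-C\big(\Lambda^{-1}+\sqrt{\Lambda a}\big)(aV+a^2Q),$$

with $C$ independent of $\Lambda$. Choose first $\Lambda$ large and then $a_*$ small. ∎

We next bound the progress that can be made near any one level of $F$.

*Lemma 3.3:* Let $a_0\le a_*$. For each $J>0$ there is $C_J$ such that, for all real $\varphi$ and all $g>0$,

$$E\sum_kd_k\,1\{a_k\le g,\ |F_k-\varphi|\le Jg\}\le C_Jg .$$

*Proof:* Let $\ell=2Cg$, with $C$ as in (8), and put $W(z)=\int_0^ze^{-|t-\varphi|/\ell}dt$. The function $W$ is increasing and has oscillation $2\ell$. For $|s|\le\ell$ it satisfies $W(z+s)-W(z)\ge W'(z)(s-s^2/\ell)$. So, whenever $a_k\le g$, (8) gives

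$$E_kW(\tilde F_{k+1})-W(\tilde F_k)\ge\tfrac12W'(\tilde F_k)\,d_k .$$

These indices $k$ form an interval, so the expectations telescope. On the event in the lemma, $W'(\tilde F_k)\ge e^{-(J+C)/2C}$. ∎

*Theorem 3.1:* In each of the cases (A)–(C), for every $P(0)\in K$ and every nonincreasing step sequence, $P(k)$ converges almost surely. Moreover, there are $a_*>0$ and $C$, depending only on the problem, such that $a_0\le a_*$ implies

$$E\sum_k\Big(a_k|f(P(k))|_1+a_k^2\sum_\alpha p_\alpha(k)(1-p_\alpha(k))\Big)\le C. \tag{10}$$

*Proof:* We first assume $a_0\le a_*$, decreasing $a_*$ when necessary. With $\theta$ as in Lemma 2.1, choose $\sigma\in(1/2,\theta)$ and write $\theta/\sigma=1+2\delta$. Then $0<\delta<1/2$. For a constant $L$ to be fixed below, put

$$\chi_k=\sum_\alpha|f_\alpha(P(k))|\,1\{|h_\alpha(P(k))|>La_k\}.$$

The first two steps show that

$$E\sum_ka_k\chi_k\le C. \tag{11}$$

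*Step 1: instants with $a_k\le V_k^\sigma$.* Group these instants according to the dyadic interval $(v/2,v]$ that contains $V_k$. Within a group, $a_k\le v^\sigma$ and $\operatorname{dist}(F_k,\mathcal C)\le Cv^\sigma$. Also $a_k\chi_k\le Ca_k\sqrt{V_k}\le Cd_k/\sqrt v$. Apply Lemma 3.3 with $g=v^\sigma$ at each point of $\mathcal C$. The group contributes at most $Cv^{\sigma-1/2}$ to (11). These bounds are summable, because $V$ is bounded and $\sigma>1/2$.

*Step 2: instants with $a_k>V_k^\sigma$.* Fix $a=2^{-m}a_*$, let $I$ be the interval of indices with $a/2<a_k\le a$, and put $\tau=a^\delta$. At the instants of $I$ now under consideration,

$$\operatorname{dist}(F_k,\mathcal C)\le Ca^{1+2\delta}\le a\tau/2 .$$

Thus $F_k$ is much closer to $\mathcal C$ than one step. We show that the noise does not let it remain there, by a discrete form of Tanaka's local time argument.

Fix $\varphi\in\mathcal C$ and put $Z_k=(F_k-\varphi)/a$. On $I$ we have $|\Delta Z|\le C$. Define

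$$\Psi_\tau(z)=\begin{cases}z^2/(2\tau),&|z|\le\tau,\\ |z|-\tau/2,&|z|>\tau,\end{cases}\qquad\psi=\Psi_\tau-\Psi_1 .$$

Then $0\le\psi\le1/2$, $|\psi'|\le1$, and $\psi$ is constant on $|z|\ge1$. The first-order Taylor remainder of $\Psi_1$ for an increment $s$ is at most $s^2/2$. That of $\Psi_\tau$ is nonnegative, and it is at least $\frac12\Psi_\tau(s)$ when $|z|\le\tau/2$. By (9), for $k\in I$,

$$E_k\Delta\psi(Z)\ge\tfrac12\,1\{|Z_k|\le\tau/2\}\,E_k\Psi_\tau(\Delta Z)-C\,\frac{d_k}a\,1\{|Z_k|\le C\}.$$

Sum over $I$ and use Lemma 3.3 with $g=a$. This gives

$$E\sum_{k\in I}1\{|Z_k|\le\tau/2\}\,E_k\Psi_\tau(\Delta Z)\le C. \tag{12}$$

By (3), $|\Delta Z|\ge|Y|/2-C_2a$ for a constant $C_2$. The function $\Phi(y)=\Psi_\tau((|y|/2-C_2a)_+)$ is even and convex. Jensen's inequality given $X$ and Lemma 2.2 therefore give

$$E_k\Psi_\tau(\Delta Z)\ge c_1p_\alpha\Phi(c_1h_\alpha).$$

Fix $L=2+8C_2/c_1$. If $|h_\alpha|>La_k$, then $|h_\alpha|\ge a$ and

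$$\Phi(c_1h_\alpha)\ge\Psi_\tau(c_1h_\alpha/4)\ge c|h_\alpha|\min(|h_\alpha|/\tau,1)\ge c\,a|h_\alpha|/\tau .$$

Hence $a_k\chi_k\le C\tau E_k\Psi_\tau(\Delta Z)$. By (12), the instants of $I$ under consideration contribute at most $Ca^\delta$ to (11). Summing over $m$ completes the proof of (11).

*Step 3: the remaining drift.* We have

$$|f_\alpha|\le\chi_k+2La_k\,p_\alpha(1-p_\alpha). \tag{13}$$

This is immediate if $p_\alpha\le1/2$. Otherwise it follows because the entries of $f$ in each block sum to zero. Also $E\xi_\alpha^2\ge b^2p_\alpha(1-p_\alpha)$.

Put $t=3(2L+1)/b^2$ and require $ta_*\le1$. Since $e^s\ge1+s+s^2/3$ for $|s|\le1$, (13) gives

$$E_k\Delta e^{tp_\alpha}\ge te^{tp_\alpha}\big(a_k^2p_\alpha(1-p_\alpha)-a_k\chi_k\big)\ge t\,a_k^2p_\alpha(1-p_\alpha)-te^ta_k\chi_k .$$

Summing and using (11) bounds the second part of (10). The first part then follows from (11) and (13).

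Now $P(k)-\sum_{j<k}a_jf(P(j))$ is a martingale. It is bounded in $L^2$ by (10), since $E\xi_\alpha^2\le p_\alpha(1-p_\alpha)$. The drift series converges absolutely by (10). So $P(k)$ converges almost surely. The same holds if $a_k\le a_*$ from some instant on.

*Step 4: large steps.* Suppose $a_k>a_*$ for all $k$. We use the classical absorption argument (cf. [17]). At any instant, let $x$ be a most probable labeling and put $y=\sum_i(1-p_{ix_i})$.

As long as $x$ is selected, no $p_{ix_i}$ decreases. Given $X=x$, each event $\beta_i\ge b/2$ has probability at least $b/2$. So, with probability bounded below, a fixed number of consecutive selections of $x$ brings $y$ below $a_*b/2$.

A different labeling is selected with probability at most $y$, and $E[y'1\{X=x\}]\le(1-a_*b)y$. Summing a geometric series shows that, from then on, $x$ is selected forever with probability at least $1/2$. On that event $y\to0$. The conditional probability of convergence to a corner is thus bounded below at all times. By Lévy's zero-one law, this convergence is almost sure. ∎

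We now identify the limit $P(\infty)$.

*Theorem 3.2:* Assume (A), (B) or (C), and let all entries of $P(0)$ be positive. The following hold almost surely.

a) If $\sum a_k^2=\infty$, then $P(\infty)$ is unambiguous.

b) If $\Gamma_k\to\infty$ and $\liminf\Gamma_k/\log k\le1$, then $P(\infty)$ is consistent.

c) In case (A), if $\Gamma_k\to\infty$, then $F$ takes the same value at all labelings that have positive probability under $P(\infty)$. In particular, $P(\infty)$ is unambiguous if there are no ties.

*Proof:* a) This follows from (10) and Step 4. The same two facts show that $f(P(\infty))=0$ whenever $\Gamma_k\to\infty$.

b) We adapt the idea of [7, Prop. 2]. Since $ka_k\le\Gamma_k$, we have $a_k\to0$. If the limit is inconsistent, then for some $\alpha=(i,q)$, rational $\varepsilon\in(0,1)$ and $k_0$, the event

$$\mathcal B=\{h_\alpha(P(k))\ge\varepsilon\text{ for all }k\ge k_0,\ \ p_\alpha(k)\to0\}$$

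occurs. We show that $\mathcal B$ is null.

On $\mathcal B$, for $k\ge k_0$, we have $E_k\beta_i=E[\mu_i(X)\mid X_i=q]-h_\alpha\le1-\varepsilon$. Since $\sum a_k^2/\Gamma_{k+1}^2<\infty$, the martingale strong law gives $\sum_{j<k}a_j(\beta_i(j)-E_j\beta_i(j))=o(\Gamma_k)$. Now $p_\alpha(k+1)\ge(1-a_k\beta_i)p_\alpha(k)$. Hence $p_\alpha(k)\ge e^{-(1-\varepsilon/2)\Gamma_k}$ for large $k$. By hypothesis $ke^{-(1-\varepsilon/2)\Gamma_k}$ is unbounded, and $\Gamma_k$ increases. So $\sum p_\alpha(k)=\infty$ on $\mathcal B$.

Stop all processes at the first $k\geq k_0$ with $h_\alpha<\varepsilon$. Before that time,

$$E_ke^{-\varepsilon\xi_\alpha/2}\le1-\varepsilon p_\alpha h_\alpha/2+\varepsilon^2p_\alpha/4\le1-\varepsilon^2p_\alpha/4 .$$

Since the steps do not increase, $U_k=\exp(-\varepsilon p_\alpha(k)/2a_k)$ satisfies $E_kU_{k+1}\le(1-\varepsilon^2p_\alpha(k)/4)U_k$. Therefore $U_k\to0$ on $\mathcal B$.

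For fixed $m\ge k_0$, Jensen's inequality shows that $\exp(-\varepsilon p_\alpha(k)/2a_m)$, $k\ge m$, is also a supermartingale. It tends to $1$ on $\mathcal B$, so $E_m1_{\mathcal B}\le U_m$. By Lévy's law the left side tends to $1$ on $\mathcal B$. Hence $\mathcal B$ is null.

c) By a) we may assume $\sum a_k^2<\infty$. Since $V(P(\infty))=0$ and $\operatorname{Var}F(X)=V+Q/2$, it is enough to exclude limits with $Q>0$. We follow the method of [14], [15].

Let $P^*$ be a zero of $f$ with $Q>0$. On vectors tangent to the smallest face containing $P^*$, the Jacobian of $f$ acts as $DH$. By Lemma 2.3 it has an eigenvector $w$ in this tangent space with positive eigenvalue.

We work in the affine hull of $K$. By the center-stable manifold theorem [16], there is a locally invariant $C^2$ manifold through $P^*$ that is a graph over the center-stable subspace and is tangent to it. Let $y(P)$ be the unstable coordinate, measured from this graph. The $C^1$ function $(\nabla y)f$ vanishes where $y$ does. It therefore equals $J(P)y$, where $J$ is continuous and the eigenvalues of $J(P^*)$ have positive real parts. Choose an inner product for which $\langle z,J(P)z\rangle>0$ when $z\ne0$ and $P$ is near $P^*$. In particular, $y$ vanishes at all nearby zeros of $f$.

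At $P^*$ we have $(\nabla y)w\ne0$. Hence, for some component of $y$, the centered vector $\zeta_\alpha=(\nabla y)\bar e_\alpha$ is nonzero on the support of $P^*$. Lemma 2.2 and continuity give $E|(\nabla y)\xi|^2\ge c$ near $P^*$. Put $y_k=y(P(k))$. By Taylor's formula there is a neighborhood $\mathcal U$ of $P^*$ such that, for $P(k)\in\mathcal U$ and large $k$,

$$|y_{k+1}-y_k|\le Ca_k,\qquad E_k|y_{k+1}|\ge|y_k|-Ca_k^2,\qquad E_k|y_{k+1}|^2\ge|y_k|^2+ca_k^2. \tag{14}$$

Let $\mathcal B$ now be the event that $P(k)\in\mathcal U$ for all $k\ge k_0$ and $y_k\to0$. Condition on the past at a large time $m$, and put $s^2=\sum_{k\ge m}a_k^2$. Let $\rho$ be the first $k\ge m$ with $P(k)\notin\mathcal U$ or $|y_k|\ge s$. If $\rho>m$, summing the last inequality in (14) up to $\rho$ gives

$$cs^2\Pr(\rho=\infty)\le Cs^2\Pr(\rho<\infty)+s^2\Pr(\mathcal B^c).$$

So in all cases $\Pr(\rho<\infty)+\Pr(\mathcal B^c)\ge c'$ for a constant $c'>0$.

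From time $\rho$ until the exit from $\mathcal U$, (14) bounds $|y_k|$ below by $s-Cs^2$ plus a martingale of mean zero and variance at most $Cs^2$. On $\mathcal B$ the limit of this martingale is at most $-s/2$. By Cantelli's inequality, that has probability at most $4C/(4C+1)$. Thus $\Pr(\mathcal B^c)\ge\Pr(\rho<\infty)/(4C+1)$.

The conditional probability of $\mathcal B^c$ is therefore bounded below for all large $m$, and Lévy's law makes $\mathcal B$ null. Countably many neighborhoods $\mathcal U$ cover the zeros of $f$ with $Q>0$. This proves c). ∎

*Theorem 3.3:* Fix a nonincreasing step sequence in $(0,1)$. Consider the algorithm of steps 1–5 on symmetric labeling problems of all sizes, with positive initial probabilities.

a) The limit is almost surely unambiguous for every problem if and only if $\sum a_k^2=\infty$.

b) The limit is almost surely consistent for every problem if and only if $\Gamma_k\to\infty$ and $\liminf\Gamma_k/\log k\le1$.

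c) The limit is almost surely a consistent unambiguous labeling for every problem if and only if (1) holds. For the class of problems without ties, the exact condition is that of b).

*Proof:* Sufficiency is Theorem 3.2, since $\sum a_k^2=\infty$ implies $\Gamma_k\to\infty$. For necessity we use two examples, of the kind used for one automaton in [6].

First let $r_{ij}\equiv1$ for $i\neq j$. Every response equals $\beta=1-1/N$, and

$$E\,p_\alpha(\infty)(1-p_\alpha(\infty))=p_\alpha(0)(1-p_\alpha(0))\prod_k(1-\beta^2a_k^2).$$

If $\sum a_k^2<\infty$, this is positive, so the limit is ambiguous with positive probability.

Next let $M=2$ and $r_{ij}(q,s)=1-\varepsilon(1\{q=2\}+1\{s=2\})$ for $i\neq j$, with $0<\varepsilon<1/2$. There are no ties, and the only consistent assignment gives label 1 to every object. If $\Gamma_k$ is bounded, then $p_{i2}(\infty)\ge p_{i2}(0)\prod(1-a_k)>0$, so the limit is inconsistent.

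Suppose instead that $\liminf\Gamma_k/\log k>1$. When all objects select label 2, each receives the response $\beta=(1-1/N)(1-2\varepsilon)$. Choose $N$ large and $\varepsilon$ small, so that $\sum e^{-\beta\Gamma_k}<\infty$. All objects then select label 2 forever with probability at least

$$\prod_k\prod_i\big(1-p_{i1}(0)e^{-\beta\Gamma_k}\big)>0 .$$

On this event the limit is inconsistent. ∎

*Remark 3.2:* Condition (1) can be met. Put $m_1=2$ and $m_{j+1}=3^{m_j}$, and in stage $j$ use the step $1/m_j$ for $m_j^2$ iterations. Each stage adds $1$ to $\sum a_k^2$. After $m_{j+1}$ iterations of stage $j+1$, we have $\Gamma_k=(1+o(1))m_j$ and $\log k\ge m_j\log3$.

Such irregularity is unavoidable. Any schedule that satisfies (1) has $a_k\le2(\log k)/k$ infinitely often and, for every $\varepsilon>0$, $a_k\ge k^{-1/2-\varepsilon}$ infinitely often. This excludes constant steps and all power laws. For problems without ties, $a_k=1/(k+2)$ is enough.

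## IV. CONCLUSION

For symmetric compatibilities, the automata algorithm converges almost surely under every nonincreasing step sequence. Condition (1) describes exactly the sequences for which, from positive initial probabilities, it always yields a consistent unambiguous labeling, as was hoped for in [1]. Convergence and the sufficiency of (1) also hold for potentials of any order with a common binary response or with asynchronous updating. We have not treated non-monotone steps, or potentials of order three and higher with simultaneous updating and general responses. In the latter case, the only missing ingredient for convergence is Lemma 3.2.
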